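# ON THE ORDER OF DUALITY FOR PROGRAMMING PROBLEMS CONTAINING A SUPPORT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The support function of a compact convex set $C$ can be removed from a programming problem by representing it as the optimal value of a smooth, possibly nonconvex, program in auxiliary variables. We call a representation exact of order $k$ if the dual that requires $k$-th order stationarity of the Lagrangian satisfies, for all linear objectives, weak duality and strong duality at every optimal solution. It is proved that an exact representation exists if and only if $C$ is a polytope ($k=1$), a spectrahedral shadow ($k=2,3$), or a semialgebraic set ($k\ge4$). For representations without side constraints, the three classes are points, spectrahedra and semialgebraic sets. The main step shows that every closed convex semialgebraic cone is the image of a map given by quartic forms.

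**Key words:** *higher order duality, support function, nondifferentiable programming, spectrahedron, semialgebraic set, smooth parametrization*

**Mathematics Subject Classification:** *90C30, 90C46, 90C22, 14P10*

## 1 Introduction

In [16], Mond constructed a dual for programs whose objective contains the term $(x^TBx)^{1/2}$, with $B$ positive semidefinite. This term is the support function of an ellipsoid. Building on Mond and Schechter [17] and Zhang and Mond [23], Yang and Yang [22] studied the more general problem

$$\text{(P)}\qquad \text{minimize } f(x)+s(x|C)\quad\text{subject to } x\in\mathbb R^n,\ g(x)\ge0 .$$

Here $f$ and $g=(g_1,\dots,g_m)$ are differentiable, $C\subset\mathbb R^n$ is nonempty, compact and convex, and $s(x|C)=\max_{w\in C}w^Tx$. They gave a first order dual and a second order dual, the latter of the type introduced by Mangasarian [15].

Both duals carry the nondifferentiable term through an extra constraint $w\in C$, which involves no derivatives. This leaves two questions open. Can (P) be brought under the duality theory of differentiable programs? Can derivatives of higher order achieve something here that first derivatives cannot?

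A *representation* of $s(\cdot|C)$ consists of maps $F,\Phi,G,H$ from $\mathbb R^N$ into $\mathbb R,\mathbb R^n,\mathbb R^\nu,\mathbb R^l$, respectively, such that

$$s(x|C)=\min\{F(z):\ \Phi(z)=x,\ G(z)\ge0,\ H(z)=0\}\qquad\text{for all }x\in\mathbb R^n. \tag{1.1}$$

It is *free* if $G$ and $H$ are absent. For example, the Euclidean norm has the free representation $|x|=\min\{\frac12(t^2+|v|^2):tv=x\}$. No convexity or generalized convexity is required of the four maps.

Substituting (1.1) in (P) gives a differentiable program. In its dual of order $k$ we require $k$-th order stationarity of the Lagrangian in $z$. The representation is *exact of order $k$* if it is of class $C^k$ and, for all linear $f$, this dual satisfies weak duality and strong duality at every optimal solution (see Section 2). We prove that the sets $C$ admitting an exact representation are precisely the following.

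| Order | With side constraints | Free |
|---|---|---|
| $k=1$ | polytopes | single points |
| $k=2,3$ | spectrahedral shadows | spectrahedra |
| $k\ge4$ | semialgebraic sets | semialgebraic sets |

A *spectrahedron of size $\kappa$* is the set of points $\theta$ of an affine subspace that satisfy $A(\theta)\succeq0$, where $A$ is an affine map into the symmetric $\kappa\times\kappa$ matrices. A *spectrahedral shadow* is a projection of a spectrahedron. A *semialgebraic set* is a finite Boolean combination of sets defined by polynomial inequalities.

Thus the least order that suffices, if there is one, is 1, 2 or 4, and all three values occur. The last row is the main result. For every semialgebraic $C$ it provides polynomials $F,\Phi$ such that, for every differentiable convex $f$, all fourth order stationary points of $f\circ\Phi+F$ are global minimizers. At order three this is already impossible for the $\ell_4$ norm on $\mathbb R^2$.

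The closest earlier work concerns particular parametrizations. Burer and Monteiro [5] treated factorized semidefinite programs, and Poon and Peyré [20] treated sparsity-inducing norms. Levin, Kileel and Boumal [14] characterized when first or second order stationary points of a given parametrization map to stationary points. They asked about higher orders and about obstructions to the existence of such parametrizations. The table settles the existence question for support functions.

Our constructions of orders one and two are standard: they combine conic duality with the factorization in [5]. Reading a normal cone from the Hessians at one point goes back to Kuiper's work on tight immersions [12]. At order four we borrow the multiplier correction of exact augmented Lagrangians [6] and the zero block test of Haeffele and Vidal [9]. Completely positive reformulations [4, 19] describe convex hulls as projections of slices of moment cones, and polynomial images of Euclidean spaces are studied in [7]. To our knowledge, the classification above and Theorems 4.4 and 4.5 are new.

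## 2 Dual Models and First Order Duality

Fix $k\ge1$ and a representation of class $C^k$. Problem (P) is equivalent to

$$(\widehat{\mathrm P})\qquad\text{minimize } f(x)+F(z)\quad\text{subject to } g(x)\ge0,\ \Phi(z)=x,\ G(z)\ge0,\ H(z)=0 .$$

The part of its Lagrangian that depends on $z$ is

$$\ell(z;w,\lambda,\mu)=F(z)-w^T\Phi(z)-\lambda^TG(z)-\mu^TH(z).$$

**Definition 2.1.** A point $z$ is *$k$-stationary* for a function $\psi$ if

$$\liminf_{h\to0}\frac{\psi(z+h)-\psi(z)}{|h|^k}\ge0 .$$

This is the higher order necessary condition considered in [1]. For $\psi\in C^k$ it depends only on the derivatives of order at most $k$ at $z$. For $k=1$ it says $\nabla\psi(z)=0$, and for $k=2$ it adds $\nabla^2\psi(z)\succeq0$. A minimizer is $k$-stationary for every $k$.

Let $I_0,\dots,I_r$ partition $\{1,\dots,m\}$. The dual of order $k$ is

$$\begin{aligned}(\mathrm D_k)\quad\text{maximize}\quad& f(u)-\sum_{i\in I_0}y_ig_i(u)+u^Tw+\ell(z;w,\lambda,\mu)\\ \text{subject to}\quad&\nabla f(u)+w-\nabla(y^Tg)(u)=0,\\ &\sum_{i\in I_\alpha}y_ig_i(u)\le0,\quad\alpha=1,\dots,r,\\ &y\ge0,\quad\lambda\ge0,\\ &z\text{ is $k$-stationary for }\ell(\cdot;w,\lambda,\mu).\end{aligned}$$

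For $k=1$ this is a general Mond–Weir dual of $(\widehat{\mathrm P})$. The dual $(\mathrm{GD}_1)$ of [22] is obtained by deleting $\ell,z,\lambda,\mu$ and imposing $w\in C$.

**Definition 2.2.** The representation is *exact of order $k$* if the following two conditions hold.

**(W)** If $\lambda\ge0$ and $z$ is $k$-stationary for $\ell(\cdot;w,\lambda,\mu)$, then $w\in C$ and $\ell(z;w,\lambda,\mu)\le0$.

**(S)** If $w\in C$, $G(z)\ge0$, $H(z)=0$ and $F(z)=w^T\Phi(z)$, then there are $\lambda\ge0$ and $\mu$ such that $z$ is $k$-stationary for $\ell(\cdot;w,\lambda,\mu)$ and $\ell(z;w,\lambda,\mu)=0$.

For a free representation, $\inf_z\ell(z;w)$ is $0$ when $w\in C$ and $-\infty$ otherwise. In that case (S) is automatic, and (W) says that every $k$-stationary point of every $\ell(\cdot;w)$ is a global minimizer.

Throughout, $z_0$ denotes a point attaining the minimum in (1.1) for $x=0$. Thus $\Phi(z_0)=0$ and $F(z_0)=0$, so (S) applies at $z_0$ to every $w\in C$.

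**Theorem 2.3 (Weak, strong and converse duality).**

*(a) The representation is exact of order $k$ if and only if the following hold for every linear $f$, with $g$ absent:*

- *no feasible value of $(\mathrm D_k)$ exceeds a feasible value of $(\widehat{\mathrm P})$;*
- *each optimal solution $(x^*,z^*)$ of $(\widehat{\mathrm P})$ extends to a feasible point of $(\mathrm D_k)$ with $u=x^*$, $z=z^*$ and the same value.*

*(b) Let the representation be exact of order $k$, and let $f,g$ be any differentiable functions. A triple $(u,y,w)$ is feasible for $(\mathrm{GD}_1)$ if and only if it extends to a feasible point of $(\mathrm D_k)$. The largest value of these extensions is its value in $(\mathrm{GD}_1)$. If $(u,z^*)$ is feasible for $(\widehat{\mathrm P})$ with that same value, the largest value is attained with $z=z^*$.*

*Proof.* (a) Let $f(x)=-c^Tx$. The dual constraints force $w=c$, and the dual objective becomes $\ell(z;c,\lambda,\mu)$. The infimum of $(\widehat{\mathrm P})$ is $0$ for $c\in C$ and $-\infty$ otherwise, so the first condition is (W). For $c\in C$, the optimal solutions are the feasible points with $F(z)=c^T\Phi(z)$, so the second condition is (S).

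(b) By (W), a feasible point of $(\mathrm D_k)$ has $w\in C$ and $\ell\le0$. By (S) at $z_0$, every $w\in C$ has an extension with $\ell=0$. In the last assertion, equality of the values gives

$$F(z^*)\le w^Tu\le s(u|C)\le F(z^*),$$

so (S) applies at $z^*$. □

By (b), the two duals have the same optimal value and the same optimal triples $(u,y,w)$. Every weak, strong or converse duality theorem for $(\mathrm{GD}_1)$ therefore holds for $(\mathrm D_k)$ under the same hypotheses on $f$ and $g$.

**Lemma 2.4.** *If the representation is exact of order $k$, then $C$ is the projection onto the $w$-space of the convex set*

$$S_k=\{(w,\lambda,\mu):\ \lambda\ge0,\ z_0\text{ is $k$-stationary for }\ell(\cdot;w,\lambda,\mu)\}.$$

*Proof.* Convexity follows from Definition 2.1, because $\ell$ is affine in $(w,\lambda,\mu)$. The projection is contained in $C$ by (W), and contains $C$ by (S). □

**Theorem 2.5 (Order one).** *A representation with $\nu$ inequality constraints that is exact of order one exists if and only if $C$ is the projection of a polyhedron defined by $\nu$ linear inequalities and any number of linear equations. Hence an exact representation of order one exists if and only if $C$ is a polytope. A free one exists if and only if $C$ is a point.*

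*Proof.* The set $S_1$ is defined by $\lambda\ge0$ and the linear equations $\nabla_z\ell(z_0;w,\lambda,\mu)=0$. Necessity follows from Lemma 2.4. In the free case, $C=S_1$ is affine and compact, hence a point.

Conversely, let $C$ be the projection of $\widehat C=\{\theta=(w,\mu):A\theta\le b,\ E\theta=c\}$. For $z=(\eta,\zeta)$ put

$$F=b^T\eta+c^T\zeta,\qquad(\Phi,H)=A^T\eta+E^T\zeta,\qquad G=\eta .$$

Linear programming duality gives (1.1). The function $\ell=(b-A\theta-\lambda)^T\eta+(c-E\theta)^T\zeta$ has a stationary point only if it vanishes identically. This happens for some $\lambda\ge0$ exactly when $\theta\in\widehat C$, which proves (W) and (S). For $C=\{w_0\}$, take $\Phi(z)=z$ and $F(z)=w_0^Tz$. □

## 3 Second and Third Order Duality

We begin with a test for stationarity along curves.

**Lemma 3.1.** *Let $\varphi$ be differentiable at $\Theta(z)$, and let $z$ be $k$-stationary for $\varphi\circ\Theta$. Suppose that $1\le j\le k$ and that, as $\tau\downarrow0$,*

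$$\gamma(\tau)=z+O(\tau),\qquad\Theta(\gamma(\tau))=\Theta(z)+\tau^j\xi+o(\tau^j).$$

*Then $\nabla\varphi(\Theta(z))^T\xi\ge0$.*

*Proof.* The increment of $\varphi\circ\Theta$ along $\gamma$ equals $\tau^j\nabla\varphi(\Theta(z))^T\xi+o(\tau^j)$ and is at least $-o(\tau^k)$. □

We also use a standard fact. If an affine symmetric matrix function $A$ is positive semidefinite on a convex set $S$, and $\theta_0$ lies in the relative interior of $S$, then

$$\ker A(\theta_0)\subset\ker A(\theta)\qquad\text{for all }\theta\in\operatorname{aff}S. \tag{3.1}$$

Indeed, for small $\varepsilon>0$, the matrix $A(\theta_0)$ is the average of the two positive semidefinite matrices $A(\theta_0\pm\varepsilon(\theta-\theta_0))$.

**Theorem 3.2 (Orders two and three).** *Let $k\in\{2,3\}$.*

*(a) If a representation is exact of order $k$, then $C$ is the projection of a spectrahedron of size $N+\nu$. If the representation is free, $C$ is itself a spectrahedron of size $N$.*

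*(b) If $C$ is a spectrahedral shadow, there is a representation by polynomials of degree at most two that is exact of order $k$. If $C$ is a spectrahedron, this representation can be taken free. In that case, for every differentiable convex $f$, each $2$-stationary point of $f\circ\Phi+F$ is a global minimizer.*

*Proof.* (a) Write $\theta=(w,\lambda,\mu)$ and $A(\theta)=\nabla_z^2\ell(z_0;\theta)$. Then

$$S_2=\{\theta:\ \nabla_z\ell(z_0;\theta)=0,\ A(\theta)\succeq0,\ \lambda\ge0\}$$

is a spectrahedron of size $N+\nu$. Lemma 2.4 settles the case $k=2$.

For $k=3$, let $c_\theta$ be the cubic Taylor term of $\ell(\cdot;\theta)$ at $z_0$. As in [1],

$$S_3=\{\theta\in S_2:\ c_\theta=0\text{ on }\ker A(\theta)\}.$$

The inclusion $\subset$ follows by testing $\pm h\in\ker A(\theta)$. For the reverse inclusion, let $h'$ be the component of $h$ orthogonal to $\ker A(\theta)$. There are positive constants $c_1,c_2,c_3$ such that the quadratic and cubic terms sum to at least $c_1|h'|^2-c_2|h'||h|^2\ge-c_3|h|^4$.

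Choose $\theta_0$ in the relative interior of $S_3$ and put $E=\ker A(\theta_0)$. By (3.1), $c_\theta$ vanishes on $E$ for all $\theta\in S_3$. Since $c_\theta$ is affine in $\theta$, the same holds on $\operatorname{aff}S_3$. Let $\theta\in S_2\cap\operatorname{aff}S_3$ and $0\le t<1$. The point $\theta_t=(1-t)\theta_0+t\theta$ lies in $S_2\cap\operatorname{aff}S_3$ and satisfies $\ker A(\theta_t)\subset E$. Hence $\theta_t\in S_3$, and therefore

$$\operatorname{cl}S_3=S_2\cap\operatorname{aff}S_3 .$$

This is a spectrahedron of size $N+\nu$. Its projection is $C$ because $C$ is closed. In the free case there is nothing to project.

(b) Let $C$ be the projection of a spectrahedron $\widehat C\subset\mathbb R^n\times\mathbb R^l$, with $l=0$ if $C$ is a spectrahedron. Take $\theta_0$ in the relative interior of $\widehat C$ and put $L=\operatorname{aff}\widehat C-\theta_0$. Removing the common kernel in (3.1) and applying a congruence, we obtain

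$$\widehat C=\{\theta_0+v:\ v\in L,\ I-B(v)\succeq0\}. \tag{3.2}$$

Here $B$ is a linear map into symmetric $\kappa\times\kappa$ matrices, extended by zero on $L^\perp$. Let $B^*$ be its adjoint. For $z=(Y,\zeta)\in\mathbb R^{\kappa\times(\kappa+1)}\times L^\perp$ put

$$(\Phi,H)=B^*(YY^T)+\zeta,\qquad F=\theta_0^T(\Phi,H)+\operatorname{tr}YY^T .$$

The maximum of $\theta^T(x,0)$ over $\widehat C$ is the finite number $s(x|C)$, and $v=0$ is strictly feasible in (3.2). Semidefinite programming duality [2] therefore gives (1.1), with the minimum attained.

With $\theta=(w,\mu)$ we have

$$\ell(z;\theta)=\operatorname{tr}\big(Y^T(I-B(\theta-\theta_0))Y\big)-(\theta-\theta_0)^T\zeta .$$

If $z$ is $2$-stationary, then $\theta-\theta_0\in L$, $I-B(\theta-\theta_0)\succeq0$ and $\ell(z;\theta)=0$. This proves (W). For (S), choose $\mu$ with $(w,\mu)\in\widehat C$. Then $\ell\ge0$ everywhere and $\ell$ vanishes at the given point, which is thus a minimizer.

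Finally, let $l=0$ and let $z$ be $2$-stationary for $f\circ\Phi+F$. Put $x=\Phi(z)$ and $w=-\nabla f(x)$, and choose a unit vector $b$ with $Yb=0$. Apply Lemma 3.1, with $\Theta=(\Phi,F)$ and $\varphi(x,t)=f(x)+t$, to the curves

$$(Y,\zeta+\tau\zeta'),\qquad(Y+\tau hb^T,\zeta),\qquad(\sqrt{1-\tau}\,Y,(1-\tau)\zeta).$$

They give, in turn, $w-\theta_0\in L$, $I-B(w-\theta_0)\succeq0$ and $F(z)\le w^Tx$. So $w\in C$. For every $z'$, convexity of $f$ now yields

$$f(\Phi(z'))+F(z')\ge f(x)-w^T(\Phi(z')-x)+w^T\Phi(z')\ge f(x)+F(z). \tag{3.3}$$

□

## 4 Fourth Order Duality

We first parametrize a convex semialgebraic cone by quartic forms. We then modify the parametrization so that it has no spurious stationary points.

**Definition 4.1.** A polynomial map $q:\mathbb R^a\to\mathbb R^b$ is a *clean system* if $V=q^{-1}(0)$ is a nonempty compact smooth submanifold of constant dimension, and $\ker Dq(v)$ is the tangent space of $V$ at each $v\in V$.

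We use Hironaka's resolution of singularities [11] in the following form. If $X\subset\mathbb R^a$ is a compact irreducible real algebraic set, there is a compact nonsingular real algebraic set $V\subset X\times\mathbb R^{a'}$ whose projection contains all points of $X$ outside an algebraic subset of smaller dimension. The real projective spaces arising in the resolution are regarded here as algebraic subsets of Euclidean spaces [3, Section 3.4].

**Lemma 4.2.** *Every compact semialgebraic set is a finite union of sets $\pi(V)$, where $\pi$ is linear and $V$ is the zero set of a clean system.*

*Proof.* A closed semialgebraic set is a finite union of sets $\{h_1\ge0,\dots,h_p\ge0\}$ with polynomial $h_i$ [3, Theorem 2.7.2]. If such a set is compact, it is the projection of the compact algebraic set $\{(x,\eta):h_i(x)=\eta_i^2\text{ for all }i\}$. So it suffices to treat a compact algebraic set, which we may assume irreducible.

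Apply resolution of singularities, and use induction on dimension for the exceptional subset. Generators of the ideal of a compact nonsingular algebraic set form a clean system [3, Section 3.3]. □

**Lemma 4.3.** *Let $V\subset\mathbb R^a$ be the zero set of a clean system, let $\pi:\mathbb R^a\to\mathbb R^d$ be linear, and let $T$ be a closed cone containing $\pi(V)$. There are a map $\Psi':\mathbb R^{N'}\to\mathbb R^d$ whose components are quartic forms, and a quartic form $Q$, such that*

$$\operatorname{dist}(\Psi'(z),T)\le Q(z)\ \text{ for all }z,\qquad\pi(V)\subset\Psi'(Q^{-1}(0)).$$

*Proof.* *Step 1: quadratic equations.* Each component of the clean system $q$ is computed from the coordinates and constants by finitely many additions and multiplications. Introduce one variable $\xi$ for each operation, with the equation $\xi=\alpha+\beta$ or $\xi=\alpha\beta$. These equations define the graph of a polynomial map on $\mathbb R^a$, and the kernel of their Jacobian is the tangent space of that graph.

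Now set the output variables equal to zero. This cuts out the part of the graph over $V$. It also reduces the kernel to the tangent vectors lying over $\ker Dq$, so the new system is clean. After composing $\pi$ with a coordinate projection, we may therefore assume $\deg q\le2$.

*Step 2: multipliers.* For $v\in V$ put $J=Dq(v)$ and $M=J^TJ$. The rank $c$ of $M$ is the codimension of $V$. Let $\sigma_i$ be the $i$-th elementary symmetric function of the eigenvalues of $M$, with $\sigma_0=1$. Each $\sigma_i$ is a polynomial in $v$, and $\sigma_c>0$ on $V$.

The matrix $\sum_{i=0}^c\sigma_{c-i}(-M)^i$ vanishes on the range of $M$ and acts as multiplication by $\sigma_c$ on its kernel. Consequently the matrix

$$W(v)=\sigma_c^{-1}\sum_{i=1}^c\sigma_{c-i}(-M)^{i-1}J^T$$

satisfies

$$W(v)Dq(v)=I-P_v, \tag{4.1}$$

where $P_v$ is the orthogonal projection onto the tangent space of $V$ at $v$.

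*Step 3: the multipliers become variables.* The entries of $\pi W(v)$ are computed by additions, multiplications and one inversion of $\sigma_c$. Adjoin a variable and an equation for each operation, using $\alpha\xi=1$ for the inversion. Lastly adjoin a variable $\eta$ and the equation $|Z|^2=R^2$, where $Z$ is the vector of all variables, including $\eta$. Choose $R$ so large that each solution of the previous equations gives two nonzero values of $\eta$.

On the solution set, each new equation has a nonzero derivative in its new variable. Hence the enlarged system $\widehat q$ is clean and has degree at most two. Write $Z=(u,\Lambda,\dots)$, where $u\in\mathbb R^a$ and the matrix variable $\Lambda$ stands for $\pi W$. The zero set $\widehat V$ of $\widehat q$ projects onto $V$, and $\Lambda=\pi W(u)$ on $\widehat V$.

*Step 4: a second order estimate.* Define the polynomial map of degree at most three

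$$\Gamma(Z)=\pi u-\Lambda q(u).$$

Then $\Gamma(\widehat V)=\pi(V)$. Let $Z$ be at a small distance $\delta$ from $\widehat V$, let $(v,\pi W(v),\dots)$ be a nearest point, and put $h=u-v$. All the following estimates are uniform because $\widehat V$ is compact.

We have $q(u)=Dq(v)h+O(\delta^2)$ and $\Lambda=\pi W(v)+O(\delta)$. By (4.1),

$$\Gamma(Z)=\pi(v+P_vh)+O(\delta^2).$$

The point $v+P_vh$ is within $O(\delta^2)$ of $V$, since $P_vh$ is tangent to $V$. Also $\delta=O(|\widehat q(Z)|)$, since $D\widehat q$ is injective on the normal spaces of $\widehat V$. Hence, in a neighborhood of $\widehat V$,

$$\operatorname{dist}(\Gamma(Z),T)\le c_1|\widehat q(Z)|^2. \tag{4.2}$$

*Step 5: homogenization.* The expressions

$$\Psi'(Z,t)=t^4\Gamma(Z/t),\qquad Q_0(Z,t)=t^4|\widehat q(Z/t)|^2$$

define quartic forms. The last equation of Step 3 gives $Q_0(Z,0)\ge|Z|^4$. So each zero of $Q_0$ on the unit sphere has $t\ne0$ and $Z/t\in\widehat V$.

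Near such a zero, (4.2) gives $\operatorname{dist}(\Psi',T)\le c_1Q_0$, because $T$ is a cone. Near any other point of the sphere, $Q_0$ has a positive lower bound. By compactness and homogeneity, $\operatorname{dist}(\Psi',T)\le c_2Q_0$ everywhere for some $c_2>0$. Take $Q=c_2Q_0$. □

**Theorem 4.4 (Quartic parametrization).** *Every closed convex semialgebraic cone $T\subset\mathbb R^d$ is the image of a Euclidean space under a map $\Psi$ whose components are quartic forms.*

*Proof.* The case $T=\{0\}$ is trivial. Otherwise, replacing $\mathbb R^d$ by the span of $T$, we may assume that $T$ contains the closed unit ball about some point $e$.

By Lemma 4.2, the intersection of $T$ with the unit sphere is a finite union of sets $\pi_j(V_j)$. Let $\Psi'_j,Q_j$ be given by Lemma 4.3, and put $\Psi_j=\Psi'_j+Q_je$. For each $z$ we can write $\Psi'_j(z)=\xi+Q_j(z)h$ with $\xi\in T$ and $|h|\le1$. Hence

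$$\Psi_j(z)=\xi+Q_j(z)(e+h)\in T.$$

The image of $\Psi_j$ also contains $\pi_j(V_j)$.

Let $\Psi=\sum_j\Psi_j(z_j)$, with separate variables $z_j$. Its image lies in $T$, contains all unit vectors of $T$, and is closed under nonnegative scaling. So it equals $T$. □

A zero block in a sum of copies of $\Psi$ allows every direction of $T$ to be tested, as in [9]. The product term in the next theorem forces a zero block to occur, without changing the image.

**Theorem 4.5 (Stationary points).** *Let $T\subset\mathbb R^d$ be a convex cone with nonempty interior, generated by the values of a map $\Psi$ whose components are quartic forms. Choose a basis $e_1,\dots,e_d\in T$ of $\mathbb R^d$, put $e=\sum_ie_i$, and for $z=(z_1,\dots,z_{d+1},v)$ define*

$$\Theta(z)=\sum_{j=1}^{d+1}\Psi(z_j)+\sum_{i=1}^dv_i^4e_i+\Big(\prod_{j=1}^{d+1}|z_j|^8\Big)e. \tag{4.3}$$

*The image of the polynomial map $\Theta$ is $T$. If $\varphi$ is differentiable at $\Theta(z)$ and $z$ is $4$-stationary for $\varphi\circ\Theta$, then $a=\nabla\varphi(\Theta(z))$ satisfies*

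$$a^T\xi\ge0\ \text{ for all }\xi\in T,\qquad a^T\Theta(z)=0. \tag{4.4}$$

*Proof.* All terms of (4.3) lie in $T$. By Carathéodory's theorem and homogeneity, each point of $T$ is a sum of $d$ values of $\Psi$. Taking $z_{d+1}=0$ and $v=0$ shows that the image is $T$.

Apply Lemma 3.1 to a change of $v_i$ alone, with exponent $1$ if $v_i\ne0$ and exponent $4$ if $v_i=0$. In both cases $a^Te_i\ge0$. If $a^Te=0$, then $a=0$ and (4.4) holds. Assume from now on that $a^Te>0$.

We claim that some block $z_j$ is zero. Suppose not, so that $p=\prod_j|z_j|^8>0$. The $d+1$ vectors $\Psi(z_j)$ satisfy a nontrivial relation $\sum_jc_j\Psi(z_j)=0$, and we may assume $\sum_jc_j\le0$. Replace each $z_j$ by $(1+\tau c_j)^{1/4}z_j$. The two sums in (4.3) do not change, so $\Theta$ changes by

$$p\Big(\prod_j(1+\tau c_j)^2-1\Big)e .$$

If $\sum_jc_j<0$, the bracket is $2\tau\sum_jc_j+O(\tau^2)$. If $\sum_jc_j=0$, it is $-\tau^2\sum_jc_j^2+O(\tau^3)$. In either case Lemma 3.1 gives $a^Te\le0$, a contradiction.

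Say $z_1=0$. Replacing $z_1$ by $\tau h$ changes $\Theta$ by $\tau^4\Psi(h)+O(\tau^8)$. Hence $a^T\Psi(h)\ge0$ for all $h$, which is the first part of (4.4). Since the product term vanishes, $\Theta((1-\tau)z)=(1-\tau)^4\Theta(z)$, and Lemma 3.1 gives $a^T\Theta(z)\le0$. As $\Theta(z)\in T$, equality holds. □

**Theorem 4.6 (Orders four and higher).** *For each $k\ge4$ the following are equivalent:*

*(i) $s(\cdot|C)$ has a representation that is exact of order $k$;*

*(ii) $C$ is semialgebraic;*

*(iii) $s(\cdot|C)$ has a free polynomial representation such that, for every differentiable convex $f$, each $4$-stationary point of $f\circ\Phi+F$ is a global minimizer.*

*Proof.* (i)⇒(ii). Let $p_\theta(h)$ be the Taylor polynomial of order $k$ of $\ell(z_0+h;\theta)-\ell(z_0;\theta)$. It is a polynomial in $(\theta,h)$. The set $S_k$ is described by $\lambda\ge0$ together with

$$\forall\varepsilon>0\ \ \exists\delta>0\ \ \forall h:\quad|h|<\delta\ \Longrightarrow\ p_\theta(h)\ge-\varepsilon|h|^k .$$

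By the Tarski–Seidenberg theorem [3], $S_k$ and its projection are semialgebraic. That projection is $C$ by Lemma 2.4.

(ii)⇒(iii). The epigraph $T=\{(x,t):t\ge s(x|C)\}$ is a closed convex semialgebraic cone with nonempty interior. Theorems 4.4 and 4.5 give a polynomial map $\Theta=(\Phi,F)$ with image $T$, so (1.1) holds.

Let $z$ be $4$-stationary for $f\circ\Phi+F$, and put $x=\Phi(z)$ and $w=-\nabla f(x)$. Apply (4.4) with $\varphi(x,t)=f(x)+t$. Its first part says that $w^Tx'\le s(x'|C)$ for all $x'$, that is, $w\in C$. Its second part says that $F(z)=w^Tx$. Then (3.3) shows that $z$ is a global minimizer.

(iii)⇒(i). A $k$-stationary point is $4$-stationary, so the case of linear $f$ gives (W). Condition (S) is automatic for free representations. □

The same construction applies to constraint sets.

**Corollary 4.7.** *Let $K\subset\mathbb R^n$ be a nonempty closed convex semialgebraic set.*

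*(a) There are quartic forms $A_0,\dots,A_n$ such that*

$$K=\Big\{w:\ A_0-\sum_iw_iA_i\text{ is nonnegative everywhere}\Big\}.$$

*(b) There are an open subset $U$ of a Euclidean space and a rational map $\Phi$ without poles on $U$, with $\Phi(U)=K$, that have the following property. If $f$ is differentiable and $z$ is $4$-stationary for $f\circ\Phi$, then $x=\Phi(z)$ satisfies $\nabla f(x)^T(x'-x)\ge0$ for all $x'\in K$.*

*Proof.* (a) Apply Theorem 4.4 to the cone $\{(x,t):w^Tx\le t\text{ for all }w\in K\}$, and write $\Psi=(A_1,\dots,A_n,A_0)$. The claim follows because $K$ is the intersection of the closed half-spaces containing it.

(b) Working in the affine hull, assume that $K$ has interior. Apply Theorems 4.4 and 4.5 to the closed cone generated by $K\times\{1\}$, and write $\Theta=(\Theta',t)$. Put $U=\{z:t(z)>0\}$ and $\Phi=\Theta'/t$, so that $\Phi(U)=K$. Now use (4.4) with $\varphi(\xi,t)=f(\xi/t)$ and the vectors $(x',1)$. □

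## 5 Special Cases and Some Remarks

**Mond's problem.** The term $(x^TBx)^{1/2}$ corresponds to the ellipsoid $C=\{Bw:w^TBw\le1\}$. This is a spectrahedron, and it is not a polytope when $\operatorname{rank}B\ge2$. The least order for the problem of [16] is then two.

**Sets that need order four.** Scheiderer [21] proved that the cone of nonnegative quartic forms in four variables is not a spectrahedral shadow. Neither is a compact base $C$ of this cone. For this $C$ the least order is four, even with side constraints.

**The $\ell_p$ norms.** Let $n\ge2$, $1<p<\infty$ and $p\ne2$. Then $C$ is the unit ball of the conjugate exponent $p'$. If $p$ is irrational, $C$ is not semialgebraic, and no finite order suffices. If $p$ is rational, $C$ is a spectrahedral shadow [2], so order two suffices with side constraints.

For rational $p$, a free representation needs order four. We recall the argument, which is the real zero test of [10]. Write $p'=a/b$ in lowest terms, so that $a\ge3$. If $C$ were a spectrahedron, its section by a coordinate plane would have the form $\{I-w_1B_1-w_2B_2\succeq0\}$, by (3.2). The polynomial $\det(I-X^bB_1-Y^bB_2)$ would vanish on a real arc of the irreducible complex curve $X^a+Y^a=1$, and hence on the whole curve. Taking $X=e^{2\pi i/a}$ and $Y=0$ would give the symmetric matrix $B_1$ a nonreal eigenvalue.

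**The number of variables.** Order four can be much more economical even when a lower order is available. Let $V\subset\{-1,1\}^a$ be the zero set of a system $q$ of degree at most two that includes the polynomials $v_i^2-1$. Let $\pi$ be linear, and suppose that $P=\operatorname{conv}\pi(V)\subset\mathbb R^n$ has $0$ in its interior. Let $C$ be the polar of $P$, so that $s(\cdot|C)$ is the gauge of $P$.

**Proposition 5.1.** *This gauge has a free polynomial representation in $(n+2)(a+1)+n+1$ variables that is exact of order four.*

*Proof.* Put $\rho_i(v,t)=\frac12(3t^3v_i-tv_i^3)$ and

$$\Psi(v,t)=\big(\pi\rho(v,t),\ t^4+c\,t^4|q(v/t)|^2\big).$$

Near each $v^0\in V$ we have $\rho(v,1)-v^0=O(|v-v^0|^2)=O(|q(v)|^2)$. At $t=0$, the form $t^4|q(v/t)|^2$ is at least $\sum_iv_i^4$. Moreover $(0,1)$ is an interior point of the epigraph $T$ of the gauge. The arguments of Step 5 of Lemma 4.3 and of Theorem 4.4 therefore show that $\Psi$ takes values in $T$ for large $c$.

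These values include $\pi(V)\times\{1\}$, which generates $T$. Apply Theorem 4.5 with $d=n+1$, and conclude as in Theorem 4.6. □

For the $\ell_\infty$ norm this gives $(n+1)(n+3)$ variables. A free representation that is exact of order two or three needs at least $2^n$ variables. Indeed, the determinant of the pencil in (3.2) is a nonzero polynomial of degree at most $N$, and it vanishes on all $2^n$ facets of $C$.

For the cut polytope $P=\operatorname{conv}\{(v_iv_j)_{i<j}:v\in\{-1,1\}^r\}$, the equations $v_{ij}=v_iv_j$ give $O(r^4)$ variables. Lee, Raghavendra and Steurer [13] proved that a spectrahedron projecting onto $P$ has size at least $2^{r^\delta}$, for some $\delta>0$ and all large $r$. The least such size is the same for a polytope and its polar [8]. By Theorems 2.5 and 3.2, every representation of this gauge that is exact of order at most three has $N+\nu\ge2^{r^\delta}$, however nonconvex its data may be.

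**Duals of Mangasarian type.** The second order duals of [15, 22, 23] differ from $(\mathrm D_2)$. They enlarge the first order dual by an auxiliary vector $p$, whereas $(\mathrm D_2)$ restricts it. Suppose that such a dual of $(\widehat{\mathrm P})$ satisfies, for all linear $f$, weak duality and the usual strong duality with $p=0$ at every optimal solution. Its section $p=0$ then shows that the representation is exact of order one, so $C$ is a polytope.

**Limits of the results.** Convexity cannot be dropped from Corollary 4.7(b). Suppose that a $C^k$ map $\Phi$ has the union of the two coordinate axes of $\mathbb R^2$ as its image. Since $\Phi_1\Phi_2=0$, at any preimage of the origin one component has a zero Taylor polynomial of order $k$. That preimage is $k$-stationary for the corresponding coordinate function, which nevertheless decreases along its axis.

Finally, Theorem 4.6 is a statement about exact representation and does not give an efficient algorithm. We have not bounded the number of variables produced by resolution of singularities, and testing fourth order stationarity is NP-hard in general [18].
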